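# The Price of Smoothness in Time for Kernel ODE Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel ODE transport (KODE) differs from classical diffeomorphic matching in that it penalizes time derivatives of the velocity field. This article asks which target measures are lost because of that penalty. For Sobolev kernels on the torus, a generic target of classical matching cannot be produced by any KODE field, however large its norm. The missing regularity is a power of an iterated logarithm. For the $H^1$ penalty in time and a spatial kernel of order at least the dimension, the critical weight is $(\log\log|\xi|)^{3/2}$. Approximate matching is nevertheless very cheap: the worst-case MMD bias decays doubly exponentially in a power of the RKHS radius, and no faster.

## 1. Introduction

A transport-based sampler represents a target probability measure $\nu$ as the pushforward $T\#\eta$ of a simple reference measure $\eta$. In ODE models the map is a flow,
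$$T(x;v)=\phi(1,x),\qquad \partial_t\phi=v(t,\phi),\qquad \phi(0,x)=x .$$
Large deformation diffeomorphic metric mapping (LDDMM) [13, 25] measures the size of $v$ by $\int_0^1\|v(t)\|_{\mathcal U}^2\,dt$, where $\mathcal U$ is a reproducing kernel Hilbert space (RKHS) of vector fields. The KODE method of Pandey, Hosseini, Batlle and Owhadi [22] uses instead the RKHS of a product kernel $W(t,t')U(x,x')$. Their main choice amounts to adding the term $\int_0^1\|\partial_tv(t)\|^2_{\mathcal U}\,dt$, and they observe that it gives smoother trajectories.

The extra term certainly restricts the paths. It is less clear that it restricts their endpoints, since one target can be reached along many paths. We therefore ask:

> Which LDDMM targets can still be reached when the velocity field must be smooth in time, and how well can the others be approximated?

We state the answer in Section 1.1, discuss earlier work in Section 1.2, and outline the article in Section 1.3.

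### 1.1. Summary of contributions

Let $\Omega=\mathbb R^d/\mathbb Z^d$ with $d\ge1$, and let $\eta$ be Lebesgue measure. Fix a real number $s>d/2+1$ and an integer $m\ge1$, and put $\sigma=s-1$. The KODE space is
$$\mathcal Q=H^m([0,1];H^s(\Omega;\mathbb R^d)),\qquad \|v\|_{\mathcal Q}^2=\sum_{i=0}^m\int_0^1\|\partial_t^iv(t)\|_{H^s}^2\,dt ,$$
and $\mathcal Q_r$ is its closed ball of radius $r$. Thus $U$ is a periodic Matérn kernel, and $m=1$ gives the penalty of [22]. The LDDMM space is $L^2H^s:=L^2([0,1];H^s)$.

We describe targets by their log-densities and write $\nu_\ell=e^\ell dx/\int e^\ell$. For $\beta\ge0$, let $H^{\sigma,\beta}$ be the Hilbert space of real mean-zero functions with
$$\|\ell\|_{\sigma,\beta}^2=\sum_{\xi\in\mathbb Z^d}(1+|\xi|)^{2\sigma}\big(\log\log(16+|\xi|)\big)^{2\beta}|\hat\ell(\xi)|^2<\infty .$$
We say that $v$ *matches* $\ell$ if $T(\cdot;v)\#\eta=\nu_\ell$. Every field in $L^2H^s$ matches some $\ell\in H^{\sigma,0}$. Finally, set
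$$\mu=\min\{m,\,s/d\}.$$

**Main Theorem 1 (exact matching).**

1. *Every $\ell$ in a neighborhood of $0$ in $H^{\sigma,0}$ is matched by a field in $L^2H^s$.*
2. *If $\beta>m+\frac12$, every $\ell\in H^{\sigma,\beta}$ is matched by a field in $\mathcal Q$.*
3. *If $0\le\beta<\mu+\frac12$, the functions matched by fields in $\mathcal Q$ form a meagre subset of $H^{\sigma,\beta}$.*

*In particular, for $s\ge md$ the critical exponent is $\beta=m+\frac12$.*

Part 1 is classical and is included for comparison.

For the second theorem, let $K$ be a continuous stationary kernel whose Fourier coefficients are at least $c(1+|\xi|)^{-2s_K}$ for some $c,s_K>0$. Periodized Laplace and Matérn kernels qualify. The worst-case bias of KODE on LDDMM targets, measured by the maximum mean discrepancy (MMD), is
$$\mathcal E(R,r)=\sup_{\|u\|_{L^2H^s}\le R}\ \inf_{v\in\mathcal Q_r}\ \mathrm{MMD}_K\big(T(\cdot;v)\#\eta,\ T(\cdot;u)\#\eta\big).$$

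**Main Theorem 2 (approximate matching).** *There are constants $c,C>0$ such that, whenever $0<R\le1\le r$ and $r/R\ge C$,*
$$\exp\Big(-\exp\big((r/R)^{C}\big)\Big)\ \le\ \mathcal E(R,r)\ \le\ \exp\Big(-\exp\big(c\,(r/R)^{2/(2m+1)}\big)\Big).\tag{1.1}$$
*Moreover, for each fixed $r\geq1$ and all sufficiently small $R$,*
$$\log\log\frac1{\mathcal E(R,r)}\le R^{-2/(2\mu+1)}\Big(\log\frac1R\Big)^C.\tag{1.2}$$
*In particular, for $s\ge md$ the exponent $2/(2m+1)$ in (1.1) cannot be increased.*

We make four comments.

(1) For the penalty of [22], the critical exponent is $3/2$ and the bias is at most $\exp(-\exp(c\,r^{2/3}))$. The sharpness condition is then $s\ge d$. It is automatic for $d\le2$, and for $d=3$ it covers Matérn smoothness $3/2$ and above.

(2) The error bound in [22] controls misspecification by $\inf_{v\in\mathcal Q_r}\|v-v^\dagger\|_\infty$, where $v^\dagger$ generates the target. For $v^\dagger=N^{-s}\sin(Nt)\sin(2\pi Nx_1)e_1$, with $N$ a large multiple of $r$, this quantity is at least of order $r^{-s}$. By (1.1) the true bias is far smaller. A radius $r\asymp(\log\log(1/\delta))^{m+1/2}$ gives bias at most $\delta$, and the factor $e^{Cr}$ in their discretization term is then only $\delta^{-o(1)}$.

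(3) The negative results hold for every time kernel whose RKHS embeds in $H^m$, including the Gaussian kernel. They also imply that finite compositions of stationary $H^s$ flows do not generate the identity component of the $H^s$ diffeomorphism group (Corollary 2.10).

(4) The mechanism is, informally, as follows. A field that is smooth in time can imprint a pattern of frequency $N$ only on particles that are nearly at rest, because moving particles average the pattern out. Imprinting it moves the particles at speed about $N^{-s}$, which is too fast for frequencies far above $N^s$. So $n$ frequency bands with doubly exponential spacing must be treated one after another, at a cost of $n^{m+1/2}$. An LDDMM field treats them all at once, because it can carry the patterns along with the particles.

### 1.2. Relevant literature

#### 1.2.1. Diffeomorphic matching

Bruveris and Vialard [6] proved that, on $\mathbb R^d$, the flows of $L^2H^s$ fields are exactly the identity component of the $H^s$ diffeomorphism group. Our results show that the periodic version of this identity fails once $L^2$ in time is replaced by $H^1$. The construction of flows with prescribed densities goes back to Moser [20] and Dacorogna and Moser [8]. Its Sobolev form, which gives part 1 of Main Theorem 1, goes back to Ebin and Marsden [12]. Our upper bounds apply Moser's field to one frequency band at a time.

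#### 1.2.2. ODE models in machine learning

The bounds of [22] rest on the stability approach of [4], which compares the model with a fixed ground-truth map or field. The articles [17, 18] construct velocity fields that are regular in space and time for smooth densities, and derive approximation and statistical rates. Cheng, Li, Lin and Shen [7] identify the minimal time needed to approximate a map with a sub-Finsler distance; their controls may switch freely. To our knowledge, no earlier work quantifies how a penalty on time derivatives changes the set of reachable measures.

#### 1.2.3. Connections to control and approximation theory

Few diffeomorphisms are stationary flows [21], and [16] gives recent obstructions to approximation by such flows. In the smooth category, however, finite compositions of stationary flows give the whole identity component; see for example [1].

Baire category proofs of non-controllability usually rely on compactness [3]. That route is closed here: by Proposition 2.4, a fixed ball $\mathcal Q_r$ matches $cN^{-\sigma}\sin(2\pi Nx_1)$ for every $N$, and these functions do not form a precompact set in $H^\sigma$. We use metric entropy instead, in the tradition of Vitushkin and Kolmogorov [15] and of Shirikyan [24]. The new point is that each field has a small entropy deficit at one of many scales, and that scale depends on the field. We also use Maurey's sampling argument [23] and Stechkin's inequality [10]. Lemma 2.7 is similar in spirit to the velocity averaging lemmas of kinetic theory.

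### 1.3. Outline

Section 2.1 collects preliminaries. Section 2.2 constructs velocity fields, and Section 2.3 proves the entropy estimate behind the lower bounds. The main theorems are deduced in Section 2.4. Section 3 lists what remains open.

## 2. Theory

Constants $c,C$, and those implied by $\lesssim$, depend only on $d,s,m,K,\beta$ unless stated otherwise. They may change from line to line. We fix $\gamma=\frac12\min\{1,\sigma-d/2\}$, so that $H^\sigma\subset C^\gamma$ and $H^s\subset C^{1,\gamma}$.

### 2.1. Brief review of Sobolev flows, MMD and wavelets

**Flows.** Given a field $v$, let $\Phi_{t,t'}$ send the position of a particle at time $t$ to its position at time $t'$. Put $X_t=\Phi_{1,t}$. The following facts are standard; see [14], [6, Lemmas 2.2 and 3.5] and [2, Ch. 3].

**Lemma 2.1.** *(a) The $H^s$ diffeomorphisms of $\Omega$ form a topological group containing a neighborhood of $\mathrm{id}$ in $\mathrm{id}+H^s$. The map $(g,\Phi)\mapsto g\circ\Phi$ is continuous in the $H^s$ topologies.*

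*(b) If the integral of $\|v\|_{H^s}$ between $t$ and $t'$ is at most $a$, then for $0\le p\le s$,*
$$\|\Phi_{t,t'}-\mathrm{id}\|_{H^s}\le e^{C(1+a)},\qquad \|g\circ\Phi_{t,t'}\|_{H^p}\le e^{C(1+a)}\|g\|_{H^p}.$$

Keeping the flow of $v$ fixed, define a linear operator on fields $w$ by
$$\mathcal Lw(y)=-\int_0^1(\operatorname{div}w)(t,X_t(y))\,dt .$$
Let $\ell_v$ be the logarithm of the density of $T(\cdot;v)\#\eta$, and let $\pi_t$ be the density of $X_t\#\eta$. Liouville's formula gives
$$\ell_v=\mathcal Lv,\qquad \log\pi_t=\int_t^1(\operatorname{div}v)(t',\Phi_{t,t'})\,dt'.\tag{2.1}$$
Consequently, for $v\in\mathcal Q_r$ and $r\ge1$,
$$\begin{gathered}\|v(t)\|_{H^s}+\|\ell_v\|_\infty+\|\log\pi_t\|_\infty\lesssim r,\qquad \|v(t)-v(t')\|_{H^s}\le r|t-t'|^{1/2},\\ \|\ell_v\|_{C^\gamma}+\|\log\pi_t\|_{C^\gamma}+\|\Phi_{t,t'}-\mathrm{id}\|_{C^{1,\gamma}}\le e^{Cr},\qquad \|\mathcal Lw\|_{L^2}\le e^{Cr}\sup_t\|w(t)\|_{H^1}.\end{gathered}\tag{2.2}$$

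**MMD.** For densities $\rho,\rho'$, the squared MMD equals $\sum_\xi\hat K(\xi)|\hat\rho(\xi)-\hat\rho'(\xi)|^2$. Hence
$$\|\rho-\rho'\|_{H^{-s_K}}\lesssim \mathrm{MMD}_K(\rho,\rho')\lesssim\|\rho-\rho'\|_{L^2}.\tag{2.3}$$

**Wavelets.** Fix an even integer $A\ge8(s+2)$. Let $\{\omega_\lambda\}$ be periodized orthonormal Daubechies wavelets of class $C^{A+1}$ that annihilate polynomials of degree less than $A$ [9, 19]. For vector fields we multiply them by coordinate vectors and keep the same notation.

A wavelet of scale $M=M_\lambda\in\{1,2,4,\dots\}$ satisfies $\|D^i\omega_\lambda\|_\infty\lesssim M^{d/2+i}$ for $i\le A+1$. Let $Q_\lambda$ be a cube of side $\asymp1/M$ containing the $C_1/M$-neighborhood of its support. Here $C_1$ is a constant, taken large enough for Step 2 of Lemma 2.8. The cubes of one scale have bounded overlap.

Let $V_M$ be the span of the constants and the wavelets of scale less than $M$. It has dimension $M^d$. Let $\Pi_M$ be the orthogonal projection onto it. We use three standard properties.

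- **(W1)** $\|\sum c_\lambda\omega_\lambda\|_{H^p}^2\asymp\sum M_\lambda^{2p}c_\lambda^2$ for $0\le p\le s+1$.
- **(W2)** $|(f-\Pi_Mf)(x)|\lesssim\inf_{\deg P<A}\sup_{|x'-x|\le C/M}|f-P|(x')$ for large $M$.
- **(W3)** For $f\in V_M$ and $i\le2$, the function $x\mapsto\sup_{|x'-x|\le1/M}|D^if(x')|$ has $L^2$ norm $\lesssim M^i\|f\|_{L^2}$.

We observe a scalar function at scale $N$ through the seminorm
$$|g|_N=N^{-d/2}\sum_{M_\lambda=N}|\langle g,\omega_\lambda\rangle| .$$
It vanishes on constants, and
$$|g|_N\lesssim\|g\|_{L^1},\qquad |g|_N\lesssim N^{-s}\|g\|_{H^s}.\tag{2.4}$$

Our last preliminary concerns functions that nearly vanish outside a small set. We write $|f|_{H^s(Q)}$ for the Sobolev–Slobodeckij seminorm. Its square is superadditive over disjoint cubes.

**Lemma 2.2.** *Let $Q$ be a cube, $B\subset Q$ measurable, and $f\in H^s(Q)$. Suppose $|f+P|\le h$ on $Q\setminus B$ for some polynomial $P$ of degree less than $A$. Then*
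$$\inf_{\deg P'<A}\int_Q|f-P'|\lesssim h|Q|+|B|^{s/d+1/2}|f|_{H^s(Q)} .$$

*Proof.* On any cube $Q'\subset Q$, the function $f$ is uniformly within
$$e(Q'):=C|Q'|^{s/d-1/2}|f|_{H^s(Q')}$$
of a polynomial $P_{Q'}$ of degree less than $s$. This follows from the Bramble–Hilbert lemma [11], Sobolev embedding and scaling. Taking $Q'=Q$ proves the lemma when $|B|>2^{-d-1}|Q|$.

Otherwise, consider the maximal dyadic subcubes $Q'$ of $Q$ in which $B$ has density greater than $2^{-d-1}$. They cover $B$ up to a null set and have total volume at most $2^{d+1}|B|$. By maximality, $B$ has density at most $1/2$ in each of them.

Thus $|P+P_{Q'}|\le h+e(Q')$ on half of $Q'$. A polynomial of bounded degree that is bounded on half of a cube obeys the same bound, up to a constant, on the whole cube (the Remez inequality [5]). So $|f+P|\lesssim h+e(Q')$ on $Q'$, and
$$\int_Q|f+P|\lesssim h|Q|+\sum_{Q'}|Q'|^{s/d+1/2}|f|_{H^s(Q')} .$$
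The Cauchy–Schwarz inequality finishes the proof. ∎

### 2.2. Construction of velocity fields

We first record the classical construction for LDDMM.

**Proposition 2.3.** *There is $c_0>0$ with the following property. If $0<R\le1$ and $\|\ell\|_{\sigma,0}\le c_0R$, then $\ell$ is matched by some $u\in C([0,1];H^s)$ with $\sup_t\|u(t)\|_{H^s}\le R$. Moreover $\partial_tu\in C([0,1];H^{s-1})$.*

*Proof.* The map $f\mapsto\det(\mathrm{Id}+D\nabla\Delta^{-1}f)-1$ is a smooth map from the mean-zero subspace of $H^\sigma$ to itself. Its derivative at $0$ is the identity. The inverse function theorem therefore gives $w$ with $\|w\|_{H^s}\lesssim\|\ell\|_{H^\sigma}$ such that $\det(\mathrm{Id}+Dw)$ is the density of $\nu_\ell$.

Put $X_t=\mathrm{id}+(1-t)w$ and $u(t)=-w\circ X_t^{-1}$. Then $T(\cdot;u)=X_0^{-1}$ pushes $\eta$ to $\nu_\ell$. Lemma 2.1(a) gives continuity in $t$ and $\|u(t)\|_{H^s}\lesssim\|w\|_{H^s}$. Finally, $\partial_tu=-(u\cdot\nabla)u$. ∎

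The time derivative of this field loses one spatial derivative. We avoid the loss by working on frequency bands.

Fix $\vartheta\in(1,s-d/2)$ and put $\Xi_j=2^{\vartheta^j}$. Given $\ell\in H^{\sigma,0}$, let $\ell_j$ be its Fourier projection onto $|\xi|\le\Xi_j$ for $j\geq1$. Put $\ell_0=0$ and $w_j=\ell_j-\ell_{j-1}$.

**Proposition 2.4.** *Let $\|\ell\|_{\sigma,0}\le B$, and let $\delta_j\geq0$ satisfy $\sum\delta_j\le1$. If the sum below is finite, then $\ell$ is matched by some $v\in\mathcal Q$ with*
$$\|v\|_{\mathcal Q}^2\le C_B\sum_{j:\,w_j\ne0}\delta_j^{-2m-1}\|w_j\|_{H^\sigma}^2 .$$

*Proof.* Constants in this proof may depend on $B$. Put $a=\sigma-\vartheta$, so that $d/2-1<a<\sigma$. The frequency localization of $w_j$ and the identity $\Xi_j=\Xi_{j-1}^\vartheta$ give
$$\|w_j\|_{H^a}\lesssim\Xi_j^{-1}\|w_j\|_{H^\sigma}.$$

For complex $z$ near $[0,1]$ define
$$g_z=\ell_{j-1}+zw_j,\qquad F_z=e^{g_z}\Big(w_j-\frac{\int e^{g_z}w_j}{\int e^{g_z}}\Big),\qquad u_j(z)=-e^{-g_z}\nabla\Delta^{-1}F_z .$$
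Since $\|\ell_{j-1}\|_\infty+\|w_j\|_\infty\lesssim1$, we have $|\int e^{g_z}|\gtrsim1$ on a neighborhood of $[0,1]$ that does not depend on $j$. On this neighborhood $u_j$ is holomorphic with values in $H^s$.

Since $H^\sigma$ is an algebra, $\|e^{\pm g_z}\|_{H^\sigma}\lesssim1$. The identity $\nabla e^{-g}=-e^{-g}\nabla g$ then gives $\|e^{-g_z}\|_{H^s}\lesssim\Xi_j$. Functions in $H^\sigma$ are multipliers of $H^a$ because $|a|\le\sigma$, and $H^{a+1}\subset L^\infty$. Hence
$$\|\nabla\Delta^{-1}F_z\|_{H^s}\lesssim\|w_j\|_{H^\sigma},\qquad \|\nabla\Delta^{-1}F_z\|_\infty\lesssim\|F_z\|_{H^a}\lesssim\Xi_j^{-1}\|w_j\|_{H^\sigma}.$$
The product estimate $\|fg\|_{H^s}\lesssim\|f\|_\infty\|g\|_{H^s}+\|f\|_{H^s}\|g\|_\infty$ now yields $\|u_j(z)\|_{H^s}\lesssim\|w_j\|_{H^\sigma}$. By Cauchy's estimates, the same bound holds for $\partial_z^iu_j(z)$ when $i\le m$ and $z\in[0,1]$.

For real $z$, the density $\rho_z$ of $\nu_{g_z}$ satisfies $\partial_z\rho_z+\operatorname{div}(\rho_zu_j)=0$. So the flow of $u_j$ carries $\nu_{\ell_{j-1}}$ to $\nu_{\ell_j}$.

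Let $\chi:[0,1]\to[0,1]$ be smooth, equal to $0$ near $0$ and equal to $1$ near $1$. Place consecutive intervals $[t_j,t_j+\delta_j]$ in $[0,1]$. On the $j$th interval set $v=\dot z\,u_j(z)$ with $z=\chi((t-t_j)/\delta_j)$, and set $v=0$ elsewhere. On that interval,
$$\|\partial_t^iv\|_{H^s}\lesssim\delta_j^{-i-1}\|w_j\|_{H^\sigma}\qquad(i\le m).$$
The pieces therefore sum in $\mathcal Q$, with the stated bound. At time $t_j+\delta_j$ the transported measure is $\nu_{\ell_j}$. Letting $j\to\infty$ shows that $v$ matches $\ell$. ∎

### 2.3. Compression of KODE densities

Let $n$ be a large integer and let $1\le r\le n$. Define
$$N_j=2^{A^j},\qquad \Lambda=r+\log n,\qquad \mu_0=\min\{m,\sigma/d\},$$
and
$$\varepsilon=\varepsilon(n,r)=\Lambda^{C_*}\min\big\{n^{-1-\mu_0},\ e^{C_*r}n^{-1-\mu}\big\},\tag{2.5}$$
where $C_*$ is a sufficiently large constant. Note that $\frac12<\mu_0\le\mu$.

The next result says that every KODE density can be described accurately, at some scale, with less than one bit per wavelet.

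**Proposition 2.5.** *For $n\ge n_0$ and $1\le r\le n$, there are finite sets $\mathcal F_j\subset L^2(\Omega)$, $n\le j<2n$, with $\log|\mathcal F_j|\le N_j^d/10$ and the following property. For every $v\in\mathcal Q_r$ there are $j$ and $F\in\mathcal F_j$ such that*
$$|\ell_v-F|_{N_j}\le\varepsilon N_j^{-\sigma}.$$

The proof occupies the rest of this subsection. It uses two auxiliary parameters,
$$L=2^{\lceil\Lambda^2\rceil},\qquad\theta=e^{-\Lambda^3}.$$
For any fixed $C,c>0$ and all large $n$, uniformly in $r$,
$$e^{C\Lambda}\le L^c,\qquad L^C\le\theta^{-c},\qquad\theta^{-C}\le N_n^c .$$
We use these inequalities without further comment. Let $\mathcal J$ be the family of dyadic subintervals of $[0,1]$ of length at least $L^{-2A}$. It has $O(\Lambda^2)$ generations. Fix $v\in\mathcal Q_r$.

#### The choice of the scale

A *$j$-cell* is a dyadic cube of side $N_j^{-1/2}$. Let $Z_j$ be the set of pairs $(t,x)$ such that the infimum of $|v(t,\cdot)|$ over the $j$-cell containing $x$ is at most $N_j^{-1/8}$. Then $Z_{j+1}\subset Z_j$, and by (2.2),
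$$|v|\le2N_j^{-1/8}\ \text{ on }Z_j,\qquad |v|>N_j^{-1/8}\ \text{ off }Z_j .\tag{2.6}$$

For $I\in\mathcal J$, put
$$p_j(I,x)=|\{t\in I:(t,x)\in Z_j\}|,\qquad \Theta_I(x)=\int_I(1+\pi_t(x))\,dt .$$
Define $\kappa_j(I,x)=1-p_{j+1}(I,x)/p_j(I,x)$ if $p_j(I,x)\ge\theta$, and $\kappa_j(I,x)=0$ otherwise. Let $v^{(j)}$ be the spatial Fourier projection of $v$ onto $N_j^{1/2}<|\xi|\le N_{j+1}^{1/2}$.

**Lemma 2.6.** *There is $j\in\{n,\dots,2n-1\}$ such that*
$$\|v^{(j)}\|_{\mathcal Q}^2\lesssim\frac{r^2}n,\qquad\sum_{I\in\mathcal J}\int_\Omega\kappa_j(I,x)\Theta_I(x)\,dx\lesssim\frac{\Lambda^5}n .$$

*Proof.* The frequency bands are disjoint, so $\sum_j\|v^{(j)}\|_{\mathcal Q}^2\le r^2$.

For fixed $(I,x)$, the numbers $p_j\le1$ decrease with $j$. If $p_{j+1}\ge\theta$, then $\kappa_j\le\log(p_j/p_{j+1})$. At most one $j$ has $p_j\ge\theta>p_{j+1}$. Hence $\sum_j\kappa_j(I,x)\le1+\Lambda^3$.

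Also $\sum_I\int\Theta_I=2\sum_I|I|\lesssim\Lambda^2$. Both bounds now hold for a common $j$ by Markov's inequality. ∎

Fix this $j$, write $N=N_j$, and call $j$-cells simply *cells*. By (2.2), the functions $\pi_t$ and $\Theta_I$ vary by at most a factor of $2$ on each cell. We call a function *negligible* if its seminorm $|\cdot|_N$ is $O(N^{-\sigma}L^{-1/4})$. This is $o(\varepsilon N^{-\sigma})$.

#### Decomposition into atoms

Split the wavelet expansion of $v$ as $v^{\rm lo}+v^{\rm mid}+v^{\rm hi}$, according to whether $M<N/L$, $N/L\le M\le NL$, or $M>NL$. The constant term goes into $v^{\rm lo}$. By (W1) and Lemma 2.1,
$$\|\mathcal Lv^{\rm lo}\|_{H^s}\le e^{Cr}N/L,\qquad\|\mathcal Lv^{\rm hi}\|_{L^2}\le e^{Cr}(NL)^{-\sigma}.$$
Both terms are negligible, by (2.4) and because $\sigma>1/2$.

We expand $v^{\rm mid}$ in time by interpolating at well-chosen times. Let $I\in\mathcal J$ and let $D$ be a cell. The function $p_j(I,\cdot)$ is constant on $D$. Call the pair $(I,D)$ *slow* if this constant is at least $\theta$, and *fast* otherwise. Let $\hat I$ be the dyadic parent of $I$, with $\hat I=I$ when $I=[0,1]$. If $(I,D)$ is slow, so is $(\hat I,D)$.

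Put
$$B_t=\{x:(t,x)\notin Z_{j+1}\},\qquad k(I,D)=\int_D\kappa_j(I,x)\,dx .$$
For a slow pair, Fubini's theorem shows that $k(I,D)$ is the average of $|B_t\cap D|$ over those $t\in I$ with $\{t\}\times D\subset Z_j$. So the set of $t\in I$ satisfying
$$|B_t\cap D|\le2k(I,D)\tag{2.7}$$
has measure at least $\theta/2$. Choose $m$ *nodes* in this set, at mutual distance at least $\theta/(4m)$. For a fast pair, choose any $m$ distinct nodes in $I$.

Let $J_{I,D}$ be Lagrange interpolation in time at these nodes. Rolle's theorem gives, for scalar $f$ and any choice of nodes,
$$\sup_I|f-J_{I,D}f|\le|I|^{m-1/2}\|\partial_t^mf\|_{L^2(I)}.\tag{2.8}$$
By duality the same holds for Hilbert-valued $f$.

Let $h_{I,i}(t)=\mathbf 1_I(t)\,((t-\inf I)/|I|)^i$. Define linear functionals $E_{I,D,i}$ by
$$\mathbf 1_I\,(J_{I,D}-J_{\hat I,D})f=\sum_{i<m}h_{I,i}\,E_{I,D,i}f,$$
where $J_{\hat I,D}$ is omitted if $I=[0,1]$. By (2.8), for any Hilbert seminorm on the values of $f$,
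$$|E_{I,D,i}f|^2\lesssim|I|^{2m-1}\sum_{k\le m}\int_{\hat I}|\partial_t^kf|^2\,dt.\tag{2.9}$$

An *atom* is a triple $\alpha=(\lambda,I,i)$ with $N/L\le M_\lambda\le NL$, $I\in\mathcal J$ and $0\le i<m$. Let $D$ be the cell containing the center of $Q_\lambda$, and set
$$u_\alpha(t,x)=h_{I,i}(t)\,\omega_\lambda(x),\qquad c_\alpha=\langle E_{I,D,i}v,\omega_\lambda\rangle .$$
Once $j$ is given, the fields $u_\alpha$ do not depend on $v$.

The sum $\sum c_\alpha u_\alpha$ telescopes to the interpolants on the shortest intervals. By (2.8) and (W1), at each time it differs from $v^{\rm mid}$ in $H^1$ by $O(L^{-A}(N/L)^{-\sigma}r)$. Therefore
$$\ell_v-\sum_\alpha c_\alpha\mathcal Lu_\alpha\quad\text{is negligible.}\tag{2.10}$$

We also record three crude bounds, in which $c'$ is any coefficient vector:
$$\#\{\text{atoms}\}\le N^dL^C,\qquad\|c\|_2\le N^{-s}L^C,\qquad\sup_t\Big\|\sum c'_\alpha u_\alpha(t)\Big\|_{H^1}\le NL^2\|c'\|_2 .\tag{2.11}$$
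The second follows from (2.9) and (W1). The third holds because each pair $(t,\lambda)$ belongs to $O(\Lambda^2)$ atoms.

Call $\alpha$ a *boundary atom* if $Q_\lambda\not\subset D$. There are at most $N^{d-1/2}L^C$ of these. Every other atom is called fast or slow according to its pair $(I,D)$.

#### Fast atoms

**Lemma 2.7.** *There is a vector $\tilde c$, supported on $O(N^d/L)$ fast atoms and satisfying $\|\tilde c\|_2\le N^{-s}L^C$, such that $\sum_{\alpha\ \mathrm{fast}}(c_\alpha-\tilde c_\alpha)\mathcal Lu_\alpha$ is negligible.*

*Proof.* Let $\alpha$ be fast. We claim that, during $I$, each trajectory $X_t(y)$ spends time at most $2\theta$ in $Q_\lambda$.

The times with $\{t\}\times D\subset Z_j$ have measure less than $\theta$. At any other time of visit, the speed exceeds $N^{-1/8}$ by (2.6).

Divide $[0,1]$ into intervals of length $N^{-1/2}$. On each of them, (2.2) shows that the velocity of the trajectory varies by $O(r^2N^{-1/4})\le\frac12N^{-1/8}$. Consider one such interval that contains a visit at speed greater than $N^{-1/8}$. Throughout it, the trajectory advances in a fixed direction at speed at least $\frac12N^{-1/8}$, and it moves too little to wrap around the torus. It therefore spends time $O(LN^{-7/8})$ in $Q_\lambda$. Summing over the intervals gives $O(LN^{-3/8})\le\theta$, which proves the claim.

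By the claim and the Cauchy–Schwarz inequality,
$$\|\mathcal Lu_\alpha\|_{L^2}^2\le2\theta\int_I\int_\Omega|\operatorname{div}\omega_\lambda|^2\pi_t\,dx\,dt\le\theta N^2L^C .$$

Keep each fast atom independently with probability $p=L^{-C_2}$, and divide its coefficient by $p$. For a suitable constant $C_2$, the expected number kept is at most $N^d/L$. The expected squared $L^2$ error is at most
$$p^{-1}\sum_{\alpha\ \mathrm{fast}} c_\alpha^2\|\mathcal Lu_\alpha\|_{L^2}^2\le\theta L^CN^{-2\sigma}.$$
By Markov's inequality, some outcome satisfies both bounds up to a factor of $3$. ∎

#### Slow atoms

Let $M_1$ be the largest power of two not exceeding $N/\Lambda^4$. Divide $[0,1]$ into $\lceil r\rceil$ equal intervals $\Delta_k$, with right endpoints $\tau_k$.

**Lemma 2.8.** *There are a set $\mathcal S$ of $O(N^d/\Lambda^3)$ slow atoms and functions $q_k\in V_{M_1}$ with $\|q_k\|_{L^2}\le N^{-\sigma}L^C$ such that*
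$$\Big|\sum_{\alpha\ \mathrm{slow},\ \alpha\notin\mathcal S}c_\alpha\mathcal Lu_\alpha-\sum_kq_k\circ X_{\tau_k}\Big|_N\le\tfrac12\varepsilon N^{-\sigma}.$$

*Proof.* **Step 1: the coefficients.** Let $\alpha=(\lambda,I,i)$ be slow, with $M=M_\lambda$, and put $g=E_{I,D,i}v$. This is a combination of the values of $v$ at the nodes of $(I,D)$ and $(\hat I,D)$, with weights $O(\theta^{-m})$. Let $B$ be the union of the sets $B_t\cap D$ over these nodes. By (2.7), and by (2.6) at level $j+1$,
$$|B|\lesssim k(I,D)+k(\hat I,D),\qquad |g|\lesssim\theta^{-m}N^{-A/8}\le N^{-s-1}\ \text{ on }D\setminus B.\tag{2.12}$$

By (2.9), $\|g\|_{H^s}\lesssim r$. On $Q_\lambda$, the part of $g$ with $|\xi|\le N^{1/2}$ differs from a Taylor polynomial of degree less than $A$ by $O(r(LN^{-1/2})^A)$. The part with $|\xi|>N^{A/2}$ is uniformly $O(rN^{-A/2})$. Thus, on $Q_\lambda$,
$$g=E_{I,D,i}v^{(j)}+P+O(N^{-s-1})$$
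for a polynomial $P$ of degree less than $A$.

Define
$$\kappa_\alpha=\frac{|B\cap Q_\lambda|}{|Q_\lambda|},\qquad a_\alpha^2=\sum_{k\le m}\int_{\hat I}|\partial_t^kv^{(j)}|^2_{H^s(Q_\lambda)}\,dt,\qquad\pi_\alpha=\int_I\int_{Q_\lambda}\pi_t\,dx\,dt .$$
Apply Lemma 2.2 to $E_{I,D,i}v^{(j)}$. The vanishing moments of $\omega_\lambda$ and (2.9) then give
$$|c_\alpha|\lesssim N^{-s-1}M^{-d/2}+\kappa_\alpha^{s/d+1/2}M^{-s}|I|^{m-1/2}a_\alpha.\tag{2.13}$$

There are $O(\Lambda^2)$ spatial scales and $O(\Lambda^2)$ generations of intervals. Bounded overlap and Lemma 2.6 therefore give, with sums over slow atoms,
$$\sum\pi_\alpha\lesssim\Lambda^4,\qquad\sum a_\alpha^2\lesssim\frac{\Lambda^6}n,\qquad\sum\kappa_\alpha\big(|I||Q_\lambda|+\pi_\alpha\big)\lesssim\frac{\Lambda^7}n.\tag{2.14}$$
To check the last bound, note that each term is at most $|B\cap Q_\lambda|\sup_D\Theta_I$. For fixed $M,I,D$, these terms sum to $O(|B|\sup_D\Theta_I)$. Now use (2.12), the inequality $\Theta_I\le\Theta_{\hat I}$, and the fact that $\Theta_I$ is nearly constant on $D$. They give
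$$|B|\sup_D\Theta_I\lesssim\int_D\big(\kappa_j(I,\cdot)\Theta_I+\kappa_j(\hat I,\cdot)\Theta_{\hat I}\big),$$
and Lemma 2.6 applies after summing over $D$ and $I$.

**Step 2: the contribution of one atom.** Put
$$\mathcal L_kw=-\int_{\Delta_k}(\operatorname{div}w)(t,\Phi_{\tau_k,t})\,dt,\qquad\text{so that}\qquad\mathcal Lw=\sum_k(\mathcal L_kw)\circ X_{\tau_k}.$$
Define
$$R_\alpha=\begin{cases}\mathcal Lu_\alpha-\sum_k(\Pi_{M_1}\mathcal L_ku_\alpha)\circ X_{\tau_k},&M\le M_1,\\ \mathcal Lu_\alpha,&M>M_1.\end{cases}$$
We claim that
$$|R_\alpha|_N\lesssim M^{d/2+1}\pi_\alpha\,G(M),\qquad G(M)=\min\big\{1,\ (M/M_1)^A,\ e^{Cr}N/M\big\}.\tag{2.15}$$

First let $M>M_1$. The bound with factor $1$ follows from $\|\mathcal Lu_\alpha\|_{L^1}\lesssim M^{d/2+1}\pi_\alpha$.

For the other factor, write $|\mathcal Lu_\alpha|_N=\langle\mathcal Lu_\alpha,\zeta\rangle$, where $\zeta$ is $N^{-d/2}$ times a signed sum of the wavelets of scale $N$. Then $|\zeta|\lesssim1$ and $|\nabla\zeta|\lesssim N$. A change of variables gives
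$$\langle\mathcal Lu_\alpha,\zeta\rangle=-\int_Ih_{I,i}(t)\int_{Q_\lambda}(\operatorname{div}\omega_\lambda)\,(\zeta\circ\Phi_{t,1})\,\pi_t\,dx\,dt .$$
The function $\operatorname{div}\omega_\lambda$ has mean zero. By (2.2), the oscillation of $(\zeta\circ\Phi_{t,1})\pi_t$ on $Q_\lambda$ is at most $e^{Cr}(N/M+M^{-\gamma})\inf_{Q_\lambda}\pi_t$. Since $M^{-\gamma}\le N/M$, this proves (2.15) for $M>M_1$.

Now let $M\le M_1$ and $t\in\Delta_k$. Since $\int_{\Delta_k}\|v\|_{H^s}\lesssim1$, the map $\Phi=\Phi_{\tau_k,t}$ is bounded in $C^{1,\gamma}$ independently of $r$. Put $f=(\operatorname{div}\omega_\lambda)\circ\Phi$. On a ball of radius $C/M_1$, replace $\Phi$ by its affine approximation and then Taylor expand $\operatorname{div}\omega_\lambda$. By (W2),
$$|f-\Pi_{M_1}f|\lesssim M^{d/2+1}\big((M/M_1)^A+MM_1^{-1-\gamma}\big)\lesssim M^{d/2+1}(M/M_1)^A,$$
where we used $M_1^{-\gamma}\le L^{-A}\le(M/M_1)^A$.

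Also by (W2), the left side vanishes at $x$ unless $\Phi(x)$ lies within $O(1/M_1)$ of the support of $\omega_\lambda$. By the choice of $C_1$, this forces $\Phi(x)\in Q_\lambda$. Setting $x=X_{\tau_k}(y)$, integrating over $y$ and $t\in I\cap\Delta_k$, and summing over $k$ proves (2.15).

**Step 3: summation.** Let $\bar\mu$ be $\mu_0$ or $\mu$, whichever attains the minimum in (2.5). Put
$$b_\alpha=a_\alpha\,\big(\kappa_\alpha|I||Q_\lambda|\big)^{\bar\mu-1/2}\,\kappa_\alpha\pi_\alpha,\qquad H=\sup_MM^{\bar\mu d-\sigma}G(M).$$
Since $\bar\mu\le\min\{m,s/d\}$ and $\kappa_\alpha,|I|\le1$, the bounds (2.13) and (2.15) give
$$|c_\alpha|\,|R_\alpha|_N\lesssim N^{-s}L\,\pi_\alpha+Hb_\alpha .$$
By (2.14), the first terms sum to $O(N^{-s}L\Lambda^4)$, which is negligible.

If $\bar\mu d\le\sigma$, which always holds for $\bar\mu=\mu_0$, then
$$H\le M_1^{\bar\mu d-\sigma}\le\Lambda^CN^{\bar\mu d-\sigma}.$$
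Otherwise $0<\bar\mu d-\sigma\le1$, and $H\le e^{Cr}N^{\bar\mu d-\sigma}$.

Let $1/p=\bar\mu+1=\frac12+(\bar\mu-\frac12)+1$. Hölder's inequality and (2.14) give
$$\|b\|_{p}\le\|a\|_2\Big(\sum\kappa_\alpha|I||Q_\lambda|\Big)^{\bar\mu-1/2}\sum\kappa_\alpha\pi_\alpha\le\Lambda^Cn^{-1-\bar\mu}.$$

Let $\mathcal S$ consist of the $\lceil N^d/\Lambda^3\rceil$ slow atoms with the largest $b_\alpha$, or of all slow atoms if there are fewer. Each remaining term is at most $(N^d/\Lambda^3)^{-1/p}\|b\|_p$. This gives Stechkin's inequality
$$\sum_{\alpha\notin\mathcal S}b_\alpha\le(N^d/\Lambda^3)^{-\bar\mu}\|b\|_p .$$
Combining these estimates, and taking $C_*$ large, we obtain $\sum_{\alpha\notin\mathcal S}|c_\alpha||R_\alpha|_N\le\frac12\varepsilon N^{-\sigma}$.

Finally set $q_k=\Pi_{M_1}\mathcal L_k\sum c_\alpha u_\alpha$, where the sum runs over slow $\alpha\notin\mathcal S$ with $M_\lambda\le M_1$. The bound on $\|q_k\|_{L^2}$ follows from (2.11). ∎

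#### Counting

*Proof of Proposition 2.5.* Keep the boundary atoms, the reweighted fast atoms of Lemma 2.7, and the slow atoms in $\mathcal S$. Let $w$ be the resulting linear combination of the $u_\alpha$. It has $O(N^d/\Lambda^3)$ terms, and its coefficient vector has norm at most $N^{-s}L^C$. By (2.10) and Lemmas 2.7 and 2.8, the function
$$\mathcal Lw+\sum_kq_k\circ X_{\tau_k}\tag{2.16}$$
approximates $\ell_v$ in $|\cdot|_N$ to within $\frac12\varepsilon N^{-\sigma}$ plus a negligible error.

We now replace the ingredients of (2.16) by elements of finite lists that depend only on $n,r,j$. Each replacement makes a negligible error. We use the fact that a ball of radius $a$ in a $k$-dimensional normed space has a $\delta$-net with at most $(3a/\delta)^k$ points when $\delta\le a$.

*The field $w$ and the functions $q_k$.* By (2.11), the set of kept atoms can be chosen in at most $(L^C)^{O(N^d/\Lambda^3)}$ ways. Round the coefficient vector to accuracy $N^{-s}L^{-3}$, and round each $q_k$ in $L^2$ to accuracy $N^{-\sigma}/L$. By (2.2) and (2.11), the errors are negligible. The total dimension is
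$$O(N^d/\Lambda^3)+\lceil r\rceil M_1^d=O(N^d/\Lambda^3).$$
Since $\log L=O(\Lambda^2)$, there are $\exp(O(N^d/\Lambda))$ choices in all.

*The time integral.* The integrand of $\mathcal Lw$ has $L^2$ norm at most $N^{-\sigma}L^C$. Sample $J=L^{C_3}$ independent uniform times, with $C_3$ a large integer. The empirical average has root mean square error at most $J^{-1/2}N^{-\sigma}L^C$. So there are times $t_1,\dots,t_J$ for which
$$\mathcal Lw+\frac1J\sum_{i=1}^J(\operatorname{div}w(t_i))\circ X_{t_i}$$
is negligible.

The field $w$ is piecewise polynomial in time, so its values lie in a space of dimension at most $mL^{2A}$ that is determined by $w$. Round each $w(t_i)$ in that space to $H^1$ accuracy $N^{-\sigma}/L$. This requires at most $\exp(L^C)$ choices.

*The flow maps.* We are left with a sum of at most $L^C$ terms $f\circ X_t$, in which the functions $f$ have already been specified. Put $\delta=N^{-1-\gamma/2}$. By (W3), the function
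$$f^\sharp(x)=\sup_{|x'-x|\le\delta}|\nabla f(x')|$$
has $L^2$ norm at most $N^{1-\sigma}L^C$. Here we used that $w$ contains only scales between $N/L$ and $NL$. Replacing $X_t$ by a map within uniform distance $\delta$ therefore changes $f\circ X_t$ in $L^2$ by at most
$$\delta\,\|f^\sharp\circ X_t\|_{L^2}\le N^{-\sigma-\gamma/2}L^C .$$
The total error is negligible.

By (2.2), all the maps $X_t-\mathrm{id}$ lie in a $C^{1,\gamma}$ ball of radius $e^{Cr}$. By the Kolmogorov–Tikhomirov theorem [15], this ball has a uniform $\delta$-net whose cardinality has logarithm
$$O\big((e^{Cr}/\delta)^{d/(1+\gamma)}\big)\le N^{d-c}.$$

Let $\mathcal F_j$ consist of all functions obtained from these lists. Then
$$\log|\mathcal F_j|\lesssim N^d/\Lambda+L^C+L^CN^{d-c}=o(N^d),$$
because $\Lambda\ge\log n$. ∎

### 2.4. Proofs of the main theorems

We use Proposition 2.5 to build one target that is incompressible at all $n$ scales.

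**Proposition 2.9.** *Let $n\ge n_0$, $1\le r\le n$ and $\ell^\circ\in L^2(\Omega)$. There is a mean-zero function $g$ with $\|g\|_{\sigma,\beta}\lesssim n^{\beta+1/2}\varepsilon(n,r)$ for each $\beta\geq0$, such that*
$$\|\ell_v-\ell^\circ-g-a\|_{L^2}\ge N_{2n}^{-s}\qquad\text{for all }v\in\mathcal Q_r\text{ and }a\in\mathbb R .$$

*Proof.* Take independent uniform signs $\varsigma_\lambda$ and put
$$g=8\varepsilon\sum_{j=n}^{2n-1}N_j^{-\sigma-d/2}\sum_{M_\lambda=N_j}\varsigma_\lambda\omega_\lambda .$$

Fix $j$ and $F\in\mathcal F_j$. There are at least $N_j^d$ wavelets of scale $N_j$. By Hoeffding's inequality, except with probability $e^{-N_j^d/8}$, at least a quarter of them satisfy $\varsigma_\lambda\langle F-\ell^\circ,\omega_\lambda\rangle\le0$. On that event,
$$|\ell^\circ+g-F|_{N_j}\ge2\varepsilon N_j^{-\sigma}.$$
Since $|\mathcal F_j|\le e^{N_j^d/10}$, the signs at scale $N_j$ can be chosen so that this holds for every $F\in\mathcal F_j$. By orthogonality, the choices at different scales do not interact.

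For each $v\in\mathcal Q_r$, Proposition 2.5 now gives a $j$ with $|\ell_v-\ell^\circ-g-a|_{N_j}\ge\varepsilon N_j^{-\sigma}$. The stated lower bound follows from (2.4) and $\varepsilon\ge n^{-1-m}$.

By (W1), $\|g\|_{H^\sigma}\lesssim\sqrt n\,\varepsilon$ and $\|g\|_{H^{\sigma+1}}\lesssim N_{2n}\sqrt n\,\varepsilon$. The bound on $\|g\|_{\sigma,\beta}$ follows from
$$(\log\log(16+|\xi|))^\beta\lesssim n^\beta(1+|\xi|/N_{2n}).\qquad ∎$$

*Proof of Main Theorem 1.* Part 1 is Proposition 2.3.

For part 2, take $\delta_j=c\,j^{-2\beta/(2m+1)}$ in Proposition 2.4. These numbers are summable because $\beta>m+\frac12$. On the spectrum of $w_j$ we have $\log\log(16+|\xi|)\gtrsim j$. Hence
$$\sum_j\delta_j^{-2m-1}\|w_j\|_{H^\sigma}^2\lesssim\|\ell\|_{\sigma,\beta}^2<\infty .$$

For part 3, fix an integer $r\ge1$, and let $\mathcal A_r\subset H^{\sigma,\beta}$ be the set matched by $\mathcal Q_r$. Given any $\ell^\circ\in H^{\sigma,\beta}$, Proposition 2.9 provides a function $\ell^\circ+g$ outside the closure of $\mathcal A_r$, with
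$$\|g\|_{\sigma,\beta}\le C_r(\log n)^Cn^{\beta-\mu-1/2}.$$
This tends to zero as $n\to\infty$. So $\mathcal A_r$ is nowhere dense, and $\bigcup_r\mathcal A_r$ is meagre. ∎

*Proof of Main Theorem 2.* **Upper bound.** Let $\|u\|_{L^2H^s}\le R\le1$. By (2.1) and Lemma 2.1, $u$ matches some $\ell$ with $\|\ell\|_{H^\sigma}\lesssim R$. Apply Proposition 2.4 to the truncation $\ell_n$, with $\delta_j=1/n$ for $j\le n$. This gives a field $v$ that matches $\ell_n$ and satisfies $\|v\|_{\mathcal Q}\lesssim Rn^{m+1/2}$. So $v\in\mathcal Q_r$ for $n=\lfloor c(r/R)^{2/(2m+1)}\rfloor$.

Both $\ell$ and $\ell_n$ are uniformly bounded, so (2.3) gives
$$\mathrm{MMD}_K(\nu_{\ell_n},\nu_\ell)\lesssim\|\ell-\ell_n\|_{L^2}\lesssim2^{-\sigma\vartheta^n}.$$
This is the upper bound in (1.1).

**Lower bounds.** Suppose that
$$n\ge\max\{n_0,r\},\qquad\sqrt n\,\varepsilon(n,r)\le cR\tag{2.17}$$
for a small constant $c$. Take $g$ from Proposition 2.9 with $\ell^\circ=0$. By Proposition 2.3, $g$ is matched by a field of $L^2H^s$ norm at most $R$.

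Let $v\in\mathcal Q_r$, and let $\rho,\rho'$ be the densities of $\nu_g$ and $T(\cdot;v)\#\eta$. By (2.2), both are at least $e^{-Cr}$ and have $C^\gamma$ norm at most $e^{Cr}$. Hence
$$\|\rho-\rho'\|_{L^2}\ge e^{-Cr}N_{2n}^{-s},\qquad\|\rho-\rho'\|_{H^{\gamma/2}}\le e^{Cr}.$$
Interpolating $L^2$ between $H^{-s_K}$ and $H^{\gamma/2}$, and using (2.3), we get $\mathrm{MMD}_K(\rho,\rho')\ge N_{2n}^{-C}$. Thus (2.17) implies
$$\log\log(1/\mathcal E(R,r))\lesssim n .$$

Since $\mu_0>\frac12$, the first term in (2.5) gives $\sqrt n\,\varepsilon\le(r+\log n)^{C_*}/n$. So (2.17) holds for $n=\lceil(r/R)^C\rceil$ when $C$ and $r/R$ are large. This proves the lower bound in (1.1).

For fixed $r$ and small $R$, the second term in (2.5) shows that (2.17) holds for $n=\lceil R^{-2/(2\mu+1)}(\log(1/R))^C\rceil$. This proves (1.2). ∎

**Corollary 2.10.** *For every $d\ge1$ and $s>d/2+1$, there are $H^s$ diffeomorphisms of $\Omega$, arbitrarily close to the identity, that are not finite compositions of flows of stationary $H^s$ fields. They can be chosen so that no such composition even has the same pushforward of $\eta$.*

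*Proof.* A composition of the time-one flows of $u_1,\dots,u_k\in H^s$ is the flow of $\sum_i\chi_i(t)u_i\in\mathcal Q$, where the $\chi_i$ are smooth bumps of integral one with consecutive disjoint supports. By Main Theorem 1 and Baire's theorem, there are arbitrarily small $\ell\in H^{\sigma,0}$ that no field in $\mathcal Q$ matches. Take the map $X_0^{-1}$ from the proof of Proposition 2.3. ∎

## 3. Conclusion

A penalty on time derivatives removes a generic LDDMM target from the KODE model. The lost targets return under an iterated-logarithmic amount of extra smoothness, and the bias they cause is doubly exponentially small. Proposition 2.3 also shows how to avoid the loss near the reference measure: it suffices to measure $\partial_tv$ in $H^{s-1}$ instead of $H^s$.

Several cases are not settled here:

1. The endpoint $\beta=m+\frac12$ is open. For $s<md$, we only locate the critical exponent between $\frac sd+\frac12$ and $m+\frac12$.
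2. The exponent in (1.1) is shown to be sharp for fixed $r$ and $R\to0$. For fixed $R$ and $r\to\infty$, we have not determined the power of $r$.
3. The proofs use Sobolev spatial kernels with $s>d/2+1$. They do not cover the Gaussian and Laplace spatial kernels used in the experiments of [22].
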